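# The arity of Bayesian network specifications: A strict hierarchy on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cozman and Mauá showed that relational Bayesian network specifications based on first-order logic capture $\mathsf{PP}$, and that $k$ blocks of second-order quantifiers lead to $\mathsf{PP}^{\Sigma^p_k}$. Their constructions use auxiliary predicates of unbounded arity. This paper shows that no bound on arity suffices, even when the inputs are simple graphs. For each fixed $k\ge 0$ and each $r\ge 1$, some property of graphs can be specified when the auxiliary random predicates and the quantified predicates have arity at most $r+1$, but not when they have arity at most $r$. The result uses no complexity assumption and places no limit on the number of logical variables. It answers the probabilistic counterpart of Fagin's arity question for existential second-order logic. The proof is indirect and does not exhibit the separating properties.

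*Keywords:* Bayesian networks, Finite model theory, Descriptive complexity, Arity hierarchy, Range avoidance

## 1. Introduction

A relational Bayesian network specification describes a network for every finite domain, using a few random predicates and a few logical definitions. It can also be read as a device that accepts structures: take the input as evidence, and check whether a designated probability exceeds $1/2$. Cozman and Mauá [8] proved that first-order specifications accept exactly the properties in $\mathsf{PP}$, and that their second-order extensions accept exactly those in $\mathsf{PP}^{\mathsf{NP}}$, $\mathsf{PP}^{\mathsf{NP}^{\mathsf{NP}}}$, and so on.

Their specifications store a computation of a Turing machine in random predicates, so slower machines call for larger arities. Yet bounded arity is the setting of several other results in their theory, such as the $\mathsf{PSPACE}$-completeness of limiting inference. One may therefore ask whether the capture theorems survive a bound on arity, at least for a fixed input vocabulary. Are ternary random predicates, say, enough for every $\mathsf{PP}$ property of graphs?

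We show that they are not. From arity one onward, *every* increase in arity yields new properties of graphs (Theorem 3). This holds for first-order specifications. It also holds for each of the second-order languages, when the bound covers quantified predicates as well as random ones. The analogous question for existential second-order logic goes back to Fagin [10] and, to our knowledge, remains open.

The difficulty is that arity does not bound time. A specification with binary random predicates may use any number of logical variables, so the time hierarchy theorem does not apply directly. The proof gets around this in three steps, which we describe for the first-order case.

1. A single $\mathsf{PP}$ machine can simulate all specifications of a given arity if it receives a suitably incompressible string. That string is longer than the input, so it cannot simply be made part of the input in a diagonal argument.
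2. If a fixed arity captured $\mathsf{PP}$, then one fixed test of incompressibility would serve for all specifications at once.
3. For infinitely many lengths, strings that pass a fixed test can be certified by a probabilistic verifier with short advice. A $\mathsf{PP}$ machine can concentrate its weight on the certified strings, and then diagonalize.

Steps 1 and 3 adapt known techniques, which we credit as they appear. Step 2, and the way it connects the other two, is the main new argument.

Section 2 defines specifications and their arity, and Section 3 reviews earlier hierarchies. Section 4 collects the results we borrow from complexity theory. Section 5 presents two lemmas on incompressible strings, and Section 6 proves the hierarchy. Section 7 lists some open questions. The proof of one lemma is left to Appendix A.

## 2. Relational Bayesian network specifications and their arity

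We follow [8]. A *specification* has a finite vocabulary of predicates. Each predicate is either a *root*, associated with a rational probability, or is *defined* by a function-free formula with equality over the other predicates. Definitions must be acyclic. Given a finite domain, the groundings of the roots are independent random variables with the stated probabilities, and they determine all other groundings.

A specification has *level* $0$ when all its definitions are first-order. At *level* $k\ge1$, one definition may consist of up to $k$ alternating blocks of predicate quantifiers, the first one existential, followed by a first-order formula. This definition has no free predicate variables. These are the RELBNs and the $k$ESOBNs of [8].

A *graph* is always finite, simple and undirected, and is given as an interpretation of a binary predicate $\mathsf{edge}$. To accept graphs, a specification must contain $\mathsf{edge}$ and two distinguished predicates $A$ and $B$ of arity zero. A graph supplies a domain, and evidence $\mathbf E$ that fixes every grounding of $\mathsf{edge}$. The graph is *accepted* when
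$$\mathbb P(B,\mathbf E)>0\quad\text{and}\quad \mathbb P(A\mid B,\mathbf E)>1/2 .$$

**Definition 1.** The roots other than $\mathsf{edge}$ are *hidden*. The *hidden arity* of a specification is the largest arity of a hidden root or of a quantified predicate variable. We write $\mathsf{BN}_k(r)$ for the collection of classes of graphs accepted by specifications of level $k$ and hidden arity at most $r$.

Defined predicates may have any arity. Our lower bounds thus apply, in particular, when the arity of all predicates is bounded.

**Example 1.** Take a sentence $\exists S_1\dots\exists S_j\,\phi$ about graphs, where $\phi$ is first-order and each $S_i$ has arity at most $r$. Make each $S_i$ a *fair* root, that is, a root with probability $1/2$. Add a fair root $C$ of arity zero, define $A$ by $\phi\vee C$, and let $B$ be true. Then $\mathbb P(A\mid\mathbf E)=1/2+\mathbb P(\phi\mid \mathbf E)/2$, which exceeds $1/2$ exactly when the sentence holds. Hence $\mathsf{BN}_0(r)$ contains existential second-order logic of arity $r$. □

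Write $\mathcal C_k=\mathsf{PP}^{\Sigma^p_k}$, so that $\mathcal C_0=\mathsf{PP}$. For graphs, the capture theorems read as follows.

**Theorem 1** (Cozman and Mauá [8, Theorems 2–4]). *An isomorphism-closed class of graphs is in $\mathcal C_k$ if and only if it is in $\mathsf{BN}_k(r)$ for some $r$.*

Call a specification *normal* if $\mathsf{edge}$ is a fair root and $B$ is identically true.

**Lemma 1.** *Every specification accepts the same graphs as some normal specification of the same level and hidden arity.*

**Proof.** If $\mathsf{edge}$ is a root with probability strictly between $0$ and $1$, the value of that probability is irrelevant. Otherwise we may regard $\mathsf{edge}$ as defined. In that case rename it $\mathsf{edge}'$, add a fair root $\mathsf{edge}$, and replace $B$ by a predicate stating that $B$ holds and that $\mathsf{edge}$ coincides with $\mathsf{edge}'$.

Now add a fair root $C$ of arity zero, and define $A'$ by $(B\wedge A)\vee(\neg B\wedge C)$. Then
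$$\mathbb P(A'\mid\mathbf E)-\tfrac12=\mathbb P(A\wedge B\mid\mathbf E)-\tfrac12\,\mathbb P(B\mid\mathbf E),$$
and this is positive exactly when the graph is accepted. Use $A'$ in place of $A$, and a true predicate in place of $B$. □

We will diagonalize over strings, so we need to code them as graphs. For $x\in\{0,1\}^n$, build $G_x$ from a path $v_0v_1\dots v_{n+1}$. Glue a triangle at $v_0$ and a four-cycle at $v_{n+1}$, and attach a leaf to $v_i$ whenever $x_i=1$. This graph has at most $2n+7$ vertices, none of them isolated. In polynomial time one can recognize the isomorphic copies of such graphs and recover $x$.

A specification *decides* a language $L$ if it accepts $G_x$ exactly when $x\in L$.

## 3. Arity hierarchies in logic

Fagin [10] asked whether the hierarchy obtained by bounding the arity of existentially quantified predicates is strict. On graphs, arity one is weaker than arity two [11]. We know of no separation of the higher levels; see [9] for the history of the problem.

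Ajtai [1] separated all levels by letting the arity of the *input* grow with the level. His method needs the input to have more bits than the auxiliary predicates. For graphs this fails as soon as $r\ge2$.

Grohe [14] obtained arity hierarchies for fixed-point logics on graphs, by games that rely on the absence of an order. A specification of hidden arity two can generate an order, and arithmetic, by conditioning.

Diagonalization gives hierarchies when the first-order part of a formula is restricted too, through its alternations [19] or its number of variables [17]. We impose neither restriction.

Logical characterizations of counting classes include those of Saluja, Subrahmanyam and Thakur [22] and of Kontinen [16]. We are not aware of a published arity hierarchy for $\mathsf{PP}$ over a fixed vocabulary.

## 4. Some tools from complexity theory

Let $O_k$ be a $\Sigma^p_k$-complete language for $k\ge1$. For $k=0$, "oracle $O_k$" means no oracle. An oracle algorithm is *nonadaptive* if it lists all its queries before seeing any answer. Logarithms are in base two.

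A function is in $\mathsf{GapP}^O$ if it equals the number of accepting paths minus the number of rejecting paths of a nondeterministic polynomial-time machine with oracle $O$.

**Fact 1** (Fenner, Fortnow and Kurtz [12]). *The class $\mathsf{GapP}^O$ contains the integer functions computable in polynomial time with oracle $O$. It is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many factors. A language is in $\mathsf{PP}^O$ if and only if it has the form $\{x:f(x)>0\}$ with $f\in\mathsf{GapP}^O$.*

In particular, $\mathcal C_k$ contains $\mathsf P^{O_k}$ and is closed under complement and polynomial-time many-one reductions. We also use the constructions behind Fact 1: a sum is computed by guessing one index, and a product by running the factors in succession.

**Fact 2** (Fortnow and Reingold [13]). *A language decided in polynomial time with a constant number of rounds of nonadaptive queries to $\mathsf{PP}$ is itself in $\mathsf{PP}$.*

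**Fact 3** (Valiant and Vazirani [29]). *Let $S\subseteq\{0,1\}^u$ be nonempty, and let $h:\mathbb F_2^u\to\mathbb F_2^{u+2}$ be a uniformly random affine map. With probability at least $1/8$, there is $i\in\{1,\dots,u+2\}$ such that $h(v)$ starts with $i$ zeros for exactly one $v\in S$.*

**Fact 4** (Nisan and Wigderson [20], Trevisan [28]). *For every positive integer $a$ there are polynomial-time algorithms $\mathrm{Gen}$ and $\mathrm{Rec}$, the latter with nonadaptive oracle access, such that the following holds for all large $s$ and all $y$ with $|y|\le s^a$. The output of $\mathrm{Gen}(y,1^s)$ is a nonempty list of strings of length $s$. If $T\subseteq\{0,1\}^s$ has density at most $1/10$ and contains at least half of the entries of this list, then $y=\mathrm{Rec}^T(z,1^s)$ for some $z$ of length $s^3$.*

This is the reconstruction argument for Trevisan's extractor, with the following parameters. Encode $y$ by a binary code of length $s^{O(1)}$ that is efficiently list-decodable from agreement $1/2+1/(4s)$ [25]. Use a design of $s$ sets with pairwise intersections at most $\log s$, in a universe of size $O(\log s)$. Then $\mathrm{Gen}$ lists all outputs of the resulting Nisan–Wigderson generator.

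The set $T$ distinguishes these outputs from uniform strings with advantage at least $2/5$. The hybrid argument gives a predictor for the codeword with agreement at least $1/2+2/(5s)$. It is described by $O(s^2)$ bits and makes one query to $T$ per position. The string $z$ holds this description and the index of $y$ in the decoded list.

## 5. Inference with the help of an incompressible string

### 5.1. One machine for all specifications of a given arity

We replace quantifiers by probabilistic polynomials, as did Toda and Ogiwara [27] and Tarui [26]. A first-order quantifier then costs only a polylogarithmic factor, so the number of such quantifiers does not affect the exponent of the running time.

In the next lemma, the function $g_a$ is the same for all specifications. The running time of $D_{\tau,a}$ is a polynomial whose degree depends on $\tau$.

**Lemma 2.** *Fix $k\ge0$ and $r\ge1$. There is a positive integer $b$ such that, for each positive integer $a$, there is an odd-valued function $g_a(\tau,x,y)$ in $\mathsf{GapP}$ with the following property.*

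*For every normal specification $\tau$ of level $k$ and hidden arity at most $r$, there is a function $D_{\tau,a}$, computable in polynomial time with nonadaptive queries to $O_k$, such that for all large $n$ every $y$ with $|y|\le n^a$ satisfies at least one of these conditions:*

*(i) for all $x\in\{0,1\}^n$, we have $g_a(\tau,x,y)>0$ if and only if $\tau$ accepts $G_x$;*

*(ii) $y=D_{\tau,a}(z,1^n)$ for some $z$ of length $n^b$.*

**Proof.** Unfold the definitions in $\tau$, so that $A$ becomes a sentence $\phi$ over the roots. Write $\phi$ with negation, binary disjunction, first-order existential quantifiers, and existential blocks of predicate quantifiers. At most $k$ blocks occur on any branch of $\phi$.

Let $w$ list the values of the groundings of the hidden roots on $G_x$, so $|w|=O(n^r)$. For a root with probability $i/j$, give weight $i$ to each true grounding and $j-i$ to each false one. Let $\mu(w)$ be the product of these weights. Then $\tau$ accepts $G_x$ if and only if the integer
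$$W(x)=\sum_w\mu(w)\,\bigl(2\phi(x,w)-1\bigr)$$
is positive, where $\phi(x,w)\in\{0,1\}$ is the truth value of $\phi$.

Let $\mathrm{Maj}$ be the multilinear extension of strict majority:
$$\mathrm{Maj}(e_1,\dots,e_q)=\sum_{|J|>q/2}\ \prod_{i\in J}e_i\prod_{i\notin J}(1-e_i).$$
If more than half of the arguments equal the same bit, then $\mathrm{Maj}$ equals that bit, *whatever integers the other arguments are*. Indeed, as a multilinear polynomial in the other arguments, it is constant on the Boolean cube and hence everywhere.

*The polynomials.* A *context* $I$ for a subformula $\psi$ consists of $x$, $w$, and values for the free variables of $\psi$. We define by induction an integer $p_\psi(I,\rho)$, where $\rho$ is a bit string called a *seed*. We also define when $\rho$ is *safe* for $(\psi,I)$. The following two properties will hold:

- if $\rho$ is safe, then $p_\psi(I,\rho)$ is the truth value of $\psi$ in $I$;
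- for each $I$, at most a tenth of the seeds are unsafe.

For an atom, $p_\psi$ is the truth value and every seed is safe. For a negation, put $p_{\neg\psi}=1-p_\psi$ and keep the same safe seeds.

In every other case, $\psi$ holds in $I$ exactly when $\psi_v$ holds in $I_v$ for some $v$ in a set $V\subseteq\{0,1\}^u$. For a disjunction, $u=1$ and the $\psi_v$ are the disjuncts, whose seeds we pad to a common length. For a quantifier or a block, $\psi_v$ is its scope and $I_v$ extends $I$ by the value $v$. Thus $u=O(\log n)$ for a first-order quantifier, and $u=O(n^r)$ for a block.

A seed for $\psi$ consists of $q=2u+7$ seeds $\rho_1,\dots,\rho_q$ for the $\psi_v$, together with affine maps $h_1,\dots,h_{24}$ as in Fact 3. Let $V_{j,i}$ be the set of $v\in V$ such that $h_j(v)$ starts with $i$ zeros. Put
$$e_v=\mathrm{Maj}\bigl(p_{\psi_v}(I_v,\rho_1),\dots,p_{\psi_v}(I_v,\rho_q)\bigr),\qquad
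p_\psi(I,\rho)=1-\prod_{j=1}^{24}\prod_{i=1}^{u+2}\Bigl(1-\sum_{v\in V_{j,i}}e_v\Bigr).\tag{1}$$
Call $v$ a *witness* if $\psi_v$ holds in $I_v$. The seed is safe when both of the following hold:

(a) for each $v\in V$, more than half of $\rho_1,\dots,\rho_q$ are safe for $(\psi_v,I_v)$;

(b) either there is no witness, or some $V_{j,i}$ contains exactly one.

By (a), each $e_v$ is the correct truth value. By (b), the product in (1) is then $1$ if there is no witness, and $0$ otherwise. The fraction of unsafe seeds is at most
$$2^u\cdot2^{q}\,10^{-q/2}+(7/8)^{24}<\tfrac1{20}+\tfrac1{20}.$$
This completes the induction.

*The cost of the polynomials.* Evaluate (1) with a $\mathsf{GapP}$ machine, guessing an index at each sum and running the factors of each product in succession. Along one computation path, a call for $\psi$ makes at most $24(u+2)q=O(u^2)$ calls for its immediate subformulas. The bound on seed length also grows by a factor $O(u^2)$.

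Hence both the total number of calls on a path and the seed length for $\phi$ are at most $n^{2rk}(\log n)^{O(1)}$, with implicit constants depending on $\tau$. Put
$$s=n^{2rk+r+1},\qquad b=4(2rk+r+1).$$
For large $n$, the number of calls, the seed length and $|w|$ are all at most $s$. We pad the seeds to length $s$.

Now consider the machine that receives $\tau$ as part of its input, unfolds it, and carries out this evaluation. There is an absolute constant $c$ such that, for each $\tau$, it takes at most $s^c$ steps once $n$ is large enough. Cutting it off after $s^c$ steps gives a single $\mathsf{GapP}$ function $p(\tau,x,w,\rho)$. For each $\tau$, this function agrees with $p_\phi$ for large $n$. Define
$$g_a(\tau,x,y)=2\sum_w\mu(w)\Bigl(2\,\mathrm{Maj}\bigl(p(\tau,x,w,\rho):\rho\in\mathrm{Gen}(y,1^s)\bigr)-1\Bigr)-1 .$$
On malformed arguments, or when $|w|>s$ or $|y|>n^a$, let $g_a=1$. By Fact 1, $g_a\in\mathsf{GapP}$.

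*The cost of testing safety.* Fix $\tau$. We claim that, for a subformula with at most $j$ nested blocks, truth and safety are decidable in polynomial time with nonadaptive queries to $O_j$.

At a connective or a first-order quantifier, we need polynomially many tests for subformulas, and they can run in parallel. At a block, truth and safety for the scope are in $\mathsf P^{O_{j-1}}$. The following are then $\Sigma^p_j$ questions: whether there is a witness, whether (a) fails, and whether a given set in (b) contains at least one witness, or at least two. Their answers determine truth and safety. This proves the claim.

*The two alternatives.* Suppose that, for every $x\in\{0,1\}^n$ and every $w$, more than half of the entries of $\mathrm{Gen}(y,1^s)$ are safe for $\phi$. Then $g_a(\tau,x,y)=2W(x)-1$, and (i) holds.

Otherwise, for some $x$ and $w$, the set $T$ of unsafe seeds contains at least half of the entries. By Fact 4, $y=\mathrm{Rec}^T(z',1^s)$ for some $z'$ of length $s^3$. The triple $(x,w,z')$ fits into a string $z$ of length $s^4=n^b$. Let $D_{\tau,a}$ parse $z$ and run $\mathrm{Rec}$, answering its queries with the safety test. Then (ii) holds. □

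### 5.2. Certifying that a string is outside a range

Lemma 2 leaves us with a *range avoidance* problem: we need a string that a given expanding map does not produce. We do not need to single out one such string. It is enough that some such string can be certified, and that no string in the range can.

**Lemma 3.** *Fix $k\ge0$, a positive integer $b$, and $\varepsilon>0$. Let the maps $D_n:\{0,1\}^{n^b}\to\{0,1\}^{4n^b}$ be uniformly computable in polynomial time with nonadaptive queries to $O_k$. There is a probabilistic polynomial-time machine $\mathcal V(1^n,\alpha,y,\pi)$ with oracle $O_k$, where $|y|=4n^b$ and $|\pi|$ is a fixed polynomial in $n$, with the following property. For infinitely many $n$ there is $\alpha$ with $|\alpha|\le n^\varepsilon$ such that:*

*(i) some pair $(y,\pi)$ is accepted with probability $1$;*

*(ii) every pair $(y,\pi)$ with $y$ in the range of $D_n$ is accepted with probability at most $1/2$.*

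The proof is in Appendix A. It uses the iterative win-win method of Chen, Lu, Oliveira, Ren and Santhanam [7], which was applied to range avoidance in [5, 6], and the tree construction of Jeřábek [15] and Korten [18].

The closest result is by Ren and Williams [21]. They combine these tools with probabilistically checkable proofs to find a canonical string through adaptive Merlin–Arthur queries. For $k=0$, Lemma 3 is a variant of their argument. It gives up canonicity and uses more advice, so that a single verification suffices.

## 6. The arity hierarchy

### 6.1. No fixed arity suffices

For a set $U$ of pairs of strings, define
$$\Delta(U)=\{x:\ x=\alpha10^j\text{ for some }\alpha\text{ and }j\ge0,\text{ and }(\alpha,x)\notin U\}.$$
The string $\alpha$ is determined by $x$, so $U\in\mathcal C_k$ implies $\Delta(U)\in\mathcal C_k$.

Say that $\alpha$ *is correct for $U$ at length $n$* if, for all $x\in\{0,1\}^n$, we have $(\alpha,x)\in U$ exactly when $x\in\Delta(U)$. Taking $x=\alpha10^j$ shows that
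$$\text{no }\alpha\text{ with }|\alpha|<n\text{ is correct for }U\text{ at length }n.\tag{2}$$

We use (2) twice in the next proof. In the first use, the assumed upper bound is applied a second time, at a smaller input length, to shorten the advice. That device is due to Santhanam and Williams [23].

**Theorem 2.** *For all $k\ge0$ and $r\ge1$, some language in $\mathcal C_k$ is not decided by any specification of level $k$ and hidden arity at most $r$.*

**Proof.** Suppose that every language in $\mathcal C_k$ is decided by such a specification. By Lemma 1 we may take these specifications to be normal. Let $b$ be as in Lemma 2, and put $\delta=1/(2b)$.

*The first diagonal language.* For a string $\xi$ and numbers $n$ and $i\le4n^b$, let $\langle\xi,n,i\rangle$ be an encoding of length $|\xi|+O(\log n)$, where the length does not depend on $i$.

Define $U_1$ as follows. Given $(\alpha,x)$, put $n=|x|$ and parse $\alpha$ as $(\tau,\sigma,\xi,y')$. Compute the string $y$ of length $4n^b$ given by
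$$y_i=1\iff g_{b+1}\bigl(\sigma,\langle\xi,n,i\rangle,y'\bigr)>0 .$$
Accept if $g_{b+1}(\tau,x,y)>0$. This takes two rounds of nonadaptive queries to $\mathsf{PP}$, so $U_1\in\mathsf{PP}$ by Fact 2.

Let $\tau_0$ decide $\Delta(U_1)$. For $|z|=n^b$, let $D_n(z)$ be $D_{\tau_0,b+1}(z,1^n)$ if that string has length $4n^b$, and $0^{4n^b}$ otherwise. Call a string *fresh at $n$* if it has length $4n^b$ and lies outside the range of $D_n$.

Freshness refers to one algorithm with one polynomial running time. Nevertheless, it implies incompressibility for all polynomial running times.

**Claim.** *Let $F$ be any function computable in polynomial time with oracle $O_k$. For all large $n$, there is no $\xi$ of length $\lfloor n^\delta\rfloor$ such that $F(\xi,1^n)$ is fresh at $n$.*

To prove the claim, consider the language
$$L_F=\{\langle\xi,n,i\rangle:\ |\xi|=\lfloor n^\delta\rfloor\text{ and the }i\text{th bit of }F(\xi,1^n)\text{ is }1\}.$$
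Since $n$ is polynomial in $|\xi|$, this language is in $\mathsf P^{O_k}\subseteq\mathcal C_k$. Let $\sigma$ decide it.

Suppose that $n$ is large and that $y=F(\xi,1^n)$ is fresh at $n$, with $|\xi|=\lfloor n^\delta\rfloor$. The strings $\langle\xi,n,i\rangle$ have a common length $m$, with $|\xi|\le m\le2n^\delta$. By counting, some $y'$ of length $m^b+1$ differs from $D_{\sigma,b+1}(z,1^m)$ for all $z$ of length $m^b$.

Put $\alpha=(\tau_0,\sigma,\xi,y')$, and let $x$ be any string of length $n$. By Lemma 2, applied to $\sigma$ at length $m$, the string computed in the first round of $U_1$ on $(\alpha,x)$ is exactly $y$. Since $y$ is fresh, Lemma 2 applied to $\tau_0$ at length $n$ shows that the second round accepts exactly when $x\in\Delta(U_1)$.

So $\alpha$ is correct for $U_1$ at length $n$. But $|\alpha|=O(n^{\delta b})=O(\sqrt n)$, contradicting (2). The claim is proved.

*The second diagonal language.* Put
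$$\nu(n)=\lfloor n^{1/(2b^2)}\rfloor,\qquad a=2b^3+1,\qquad \varepsilon=1/(4b^2).$$
Then $\nu(n)^b\le\lfloor n^\delta\rfloor$, and $4n^b\le\nu(n)^a$ for large $n$.

Let $\mathcal V$ be the verifier that Lemma 3 provides for the maps $D_n$ and this $\varepsilon$. We may assume that it tosses exactly $R=R(n)$ coins whenever $|\alpha|\le n$. Let $\mathrm{acc}(n,\alpha,y,\pi)$ be the number of outcomes on which it accepts.

Define $U_2$ as follows. Given $(\beta,x)$, parse $\beta$ as $(\tau,n,\alpha)$, with $n$ in binary. Reject unless $|x|=\nu(n)$ and $|\alpha|\le n$. Otherwise accept if
$$\sum_{y,\pi}\mathrm{acc}(n,\alpha,y,\pi)^M\,g_a(\tau,x,y)>0.\tag{3}$$
Here $M$ is a polynomial in the input length, chosen so that $2^M>\sum_{y,\pi}|g_a(\tau,x,y)|$. Since $n$ is polynomial in $|x|$, Fact 1 gives $U_2\in\mathcal C_k$. Let $\tau_1$ decide $\Delta(U_2)$.

Apply the claim to
$$F(\xi,1^n)=D_{\tau_1,a}\bigl(\text{the first }\nu(n)^b\text{ bits of }\xi,\ 1^{\nu(n)}\bigr).$$
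It shows that, for large $n$, no string that is fresh at $n$ satisfies alternative (ii) of Lemma 2 for $\tau_1$ at length $\nu(n)$. Hence, for every fresh $y$ and every $x$ of length $\nu(n)$, the odd integer $g_a(\tau_1,x,y)$ is positive if $x\in\Delta(U_2)$ and negative otherwise.

Now take a large $n$ and a string $\alpha$ as in Lemma 3, and put $\beta=(\tau_1,n,\alpha)$. In (3), each term with fresh $y$ is zero or has the correct sign. One of these terms has absolute value at least $2^{RM}$, because a pair accepted with probability $1$ must have a fresh $y$. The remaining terms have total absolute value at most
$$2^{(R-1)M}\sum_{y,\pi}|g_a(\tau_1,x,y)|<2^{RM}.$$
So $\beta$ is correct for $U_2$ at length $\nu(n)$. But $|\beta|=O(n^\varepsilon)$, which is less than $\nu(n)$ for large $n$. This contradicts (2). □

### 6.2. Moving to consecutive arities

To separate every pair of consecutive arities, we adapt the padding argument that Fagin used for spectra [10]. It requires arithmetic on the domain, which we obtain by conditioning, just as an order is obtained in [8].

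Introduce fair binary roots $<$ and $\mathsf{bit}$. Let $B$ require that $<$ is a linear order, so that the domain can be identified with $\{0,\dots,N-1\}$. Let $B$ also require that the set $\{j:\mathsf{bit}(i,j)\}$ is empty for $i=0$ and changes by a binary increment from each $i$ to the next. These are first-order conditions, and each order admits exactly one interpretation of $\mathsf{bit}$.

For $N\ge2$ and each fixed $j$, addition and multiplication of numbers below $N^j$, written as $j$-tuples, are then first-order definable [24]. This costs hidden arity two.

**Theorem 3.** *For all $k\ge0$ and $r\ge1$,*
$$\mathsf{BN}_k(r)\subsetneq\mathsf{BN}_k(r+1).$$

**Proof.** Suppose that $\mathsf{BN}_k(r)=\mathsf{BN}_k(r+1)$. Let $d\ge\max(r+1,3)$, and let $\mathcal S\in\mathsf{BN}_k(d)$ be a class of graphs without isolated vertices. We show that $\mathcal S\in\mathsf{BN}_k(d-1)$.

For a graph $G$ with $N$ vertices, none isolated, let $G'$ be obtained by adding isolated vertices until there are
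$$N'=\lceil N^{d/(r+1)}\rceil$$
vertices in all. Note that $2\le N\le N'\le N^d$. Let $\mathcal S'$ be the class of graphs isomorphic to some $G'$ with $G\in\mathcal S$.

First we show that $\mathcal S'\in\mathsf{BN}_k(r+1)$. Generate arithmetic as above. Require in $B$ that non-isolated vertices exist and come first in the order. Require also that their number $N$ and the domain size $N'$ satisfy
$$(N'-1)^{r+1}<N^d\le (N')^{r+1}.$$
If these requirements cannot be met, the input is rejected.

Take a normal specification for $\mathcal S$ of hidden arity at most $d$, and restrict its first-order quantifiers to the non-isolated vertices. Replace each hidden root and each predicate variable by one of arity $r+1$, keeping the probabilities. A tuple with value $i$ in base $N$ is represented by the $(r+1)$-tuple with value $i$ in base $N'$.

This representation is injective and first-order definable, and unused groundings play no role. So the probability of $A$ is unchanged, for each admissible order. The level is unchanged too.

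By our supposition, $\mathcal S'$ therefore has a normal specification $\tau'$ of level $k$ and hidden arity at most $r$. We now simulate $\tau'$ on $G'$ when the input is $G$.

Generate arithmetic, and require in $B$ that there are no isolated vertices. Represent the vertices of $G'$ by the numbers below $N'$, written as $d$-tuples, with the numbers below $N$ standing for the vertices of $G$. This multiplies the number of logical variables and the arity of defined predicates by $d$. Neither quantity affects hidden arity.

A hidden root or predicate variable of $\tau'$ has at most
$$(N')^r\le2^rN^{dr/(r+1)}\le2^rN^{d-1}$$
groundings, where the last inequality uses $d\ge r+1$. It can thus be stored, through a first-order definable injection, in $2^r$ roots or predicate variables of arity $d-1$. Again the probability of $A$ and the level are unchanged. As $d-1\ge2$, we obtain $\mathcal S\in\mathsf{BN}_k(d-1)$.

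Finally, take any $L\in\mathcal C_k$. By Theorem 1, the class of graphs isomorphic to some $G_x$ with $x\in L$ is in $\mathsf{BN}_k(d)$ for some $d$. Repeating the reduction places it in $\mathsf{BN}_k(\max(r,2))$. This contradicts Theorem 2. □

### 6.3. Some comments

At level $0$, all definitions can be unfolded into those of $A$ and $B$. The separating specification in Theorem 3 can then be chosen so that *all* its predicates have arity at most $r+1$. No amount of deterministic first-order machinery compensates for the loss of one argument in the random predicates.

By Example 1, the separating property at level $0$ is also not expressible in existential second-order logic of arity $r$. This does not settle Fagin's question, since we only know the property to be in $\mathsf{PP}$, rather than $\mathsf{NP}$.

For $k\ge1$, there is a good reason to bound the predicate variables together with the roots. With predicate variables of unrestricted arity, every graph property in $\Sigma^p_k$ can be specified with no hidden roots at all. A lower bound for that language would imply $\Sigma^p_k\ne\mathsf{PP}^{\Sigma^p_k}$.

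## 7. Conclusion: how much arity does a specification need?

We have shown that the capture theorems of Cozman and Mauá need unbounded arity. At every fixed level of their framework, hidden arity induces a strict hierarchy of graph properties from arity one onward.

Two questions remain. First, our argument gives no explicit separating property, and it would be valuable to find a natural graph property in $\mathsf{PP}$ that needs ternary random predicates. Second, the diagonal argument stores its advice in the input graph. It does not apply when the input is only a domain size, which is the setting of domain complexity and the probabilistic counterpart of spectra.

## Appendix A. Proof of Lemma 3

### A.1. Programs and labeled trees

A *program* $P$ is a nondeterministic one-tape machine together with an input word, and $|P|$ is the length of this description. When $k\ge1$, a program may enter a special state to *assert* that the word at the left end of its tape is not in $O_k$. A *$(t,q)$-run* is an accepting computation of at most $2^t$ steps in which every assertion is true and concerns a word of length at most $q$.

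A program can also confirm that a word *is* in $O_k$. It guesses a value for the outer existential quantifier, reduces the remaining $\Pi^p_{k-1}$ statement to the complement of $O_k$, and asserts the result. So a program can evaluate $D_n$ by guessing the oracle answers and confirming each of them. Fix an integer $e\ge b+1$ such that this needs only assertions of length at most $n^e$, for $n\ge2$.

An *$n$-label* is a string of $2n^b$ bits, read as a string $z$ of length $n^b$ followed by a number $\kappa$. It is *exact* if $\kappa$ is the number of queries with a positive answer in the computation of $D_n(z)$. For large $n$, every $z$ extends to an exact label. Note that $D_n(z)$ is a concatenation of two labels.

Number the nodes of a complete binary tree of height $h$ by $1,\dots,2^{h+1}-1$, so that node $v$ has children $2v$ and $2v+1$. Let $Y$ be a word of $2^h$ symbols, each coded by a label. For $1\le j\le2^h$, a *$j$-labeling of $Y$ for $D_n$* assigns an $n$-label $\lambda_v$ to every node $v\ge j$, so that:

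- the leaves spell $Y$;
- each internal node $v\ge j$ has an exact label $(z,\kappa)$ with $D_n(z)=\lambda_{2v}\lambda_{2v+1}$.

A $2^h$-labeling always exists, as it labels only the leaves. In a $1$-labeling, the label of the root determines all of $Y$.

### A.2. Verifying a compressed run

An *instance* is a tuple $J=(P,1^t,1^q,y)$ with $|P|\le t$ and $q,|y|\le2^t$.

**Lemma 4.** *There is an encoding $\mathrm{Enc}(J,\gamma)$ of computations $\gamma$, computable in time $2^{O(t)}$ without an oracle, as words of length $2^h$ over an alphabet of size $t^{O(1)}$, where $h=O(t)$ depends only on $t$. There is also a probabilistic polynomial-time machine $\mathcal V_0(J,1^{n'},\lambda)$ with oracle $O_k$ such that:*

*(i) if $\gamma$ is a $(t,q)$-run of $P$ with output $y$, and $\lambda$ is the root label of a $1$-labeling of $\mathrm{Enc}(J,\gamma)$ for $D_{n'}$, then $\mathcal V_0$ accepts with probability $1$;*

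*(ii) if $P$ has no $(t,q)$-run with output $y$, then for every $\lambda$ it accepts with probability at most $1/2$.*

**Proof.** *The case $k=0$.* We use probabilistically checkable proofs for bounded halting [3], in the form stated in [4]. An accepting computation of at most $2^t$ steps with output $y$ can be converted, in time $2^{O(t)}$, into a proof that a probabilistic verifier always accepts. The verifier has random access to the proof and runs in time polynomial in $|J|$. If there is no such computation, it accepts any purported proof with probability at most $1/2$.

Let $\mathrm{Enc}$ be this proof, suitably padded. Any label $\lambda$ determines a word, by repeated application of $D_{n'}$ down the tree. Each symbol of the word can be found with $h$ evaluations. The machine $\mathcal V_0$ runs the verifier on this word.

*The case $k\ge1$.* Here we check consistency with the oracle and totality by sampling. A similar division of labor appears in [2], and low-degree encodings of computation histories are used for range avoidance in [5].

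Write $\gamma$ as a tableau of $2^\ell$ bits, with $\ell=O(t)$. Each row records the tape, the state and the chosen transition. Being a $(t,q)$-run with output $y$ amounts to passing a family of local tests, each described by and reading $|J|^{O(1)}$ bits.

These are the usual tests on the first row, the last row and consecutive rows, plus one further test per row. The further test reads the state and the first $q+1$ cells. It fails if the row makes an assertion about a word that is too long or belongs to $O_k$. Given the bits read, failure of a test is a $\Sigma^p_k$ condition.

Let $\mathbb F$ be the field of characteristic two with $4\ell^2\le|\mathbb F|<8\ell^2$. Fix $H\subseteq\mathbb F$ of size $\ell$, and put $d=\lceil\ell/\log\ell\rceil$. View the tableau, padded with zeros, as a function on $H^d$. Extend it to a polynomial of degree less than $\ell$ in each variable, and hence of total degree less than $\ell^2$. Let $\mathrm{Enc}$ list its $|\mathbb F|^d=2^{O(t)}$ values, followed by padding.

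We next use the standard census technique. Say that a label $(z,\kappa)$ *yields* a string if there are $\kappa$ queries in the computation of $D_{n'}(z)$, all belonging to $O_k$, such that the algorithm outputs this string when exactly these queries are answered positively. This is a $\Sigma^p_k$ relation. An exact label yields $D_{n'}(z)$ and nothing else.

Given $\lambda$, define two further $\Sigma^p_k$ relations between points of $\mathbb F^d$ and elements $\theta\in\mathbb F$.

- A point *carries* $\theta$ if there is a sequence of labels along the path from the root to the point's leaf, starting with $\lambda$ and ending with the code of $\theta$. Each label after the first must be the appropriate half of a string yielded by its predecessor.
- A point *decodes to* $\theta$ if some line through it contains $\ell^2$ other points, carrying values whose interpolating polynomial of degree less than $\ell^2$ takes the value $\theta$ at the given point.

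The machine $\mathcal V_0$ uses its oracle to check three conditions, and accepts if they all hold:

1. a uniformly chosen point carries some value;
2. no point decodes to two different values, and no point of $H^d$ decodes to a value outside $\{0,1\}$;
3. no local test fails on values to which its positions decode.

Under the hypothesis of (i), every point carries its correct value and no other, so all three conditions hold.

Conversely, suppose that $\mathcal V_0$ accepts with probability greater than $1/2$. Then conditions 2 and 3 hold, and more than half of the points carry a value. The lines through any given point partition the remaining points. So one of these lines contains at least $(|\mathbb F|-1)/2\ge\ell^2$ other points that carry a value.

Every point therefore decodes to some value. By condition 2 these values define a tableau, and by condition 3 the tableau is a $(t,q)$-run with output $y$. This proves (ii). □

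### A.3. The iteration

We may assume $\varepsilon\le1$. A *stage* is a triple $(P,t,n)$ with $|P|\le t$ and $n^e\le2^t$, such that $P$ has a $(t,n^e)$-run, and every such run outputs a string of length $4n^b$ outside the range of $D_n$.

Let $n_0$ be a large power of two. Let $P_0$ evaluate $D_{n_0}$ on all arguments and output the first string missing from its range. With $t_0=n_0^{b+1}$, the triple $(P_0,t_0,n_0)$ is a stage, and $|P_0|=O(\log n_0)$.

Given a stage $(P,t,n)$, put $n'=n^C$, where the integer $C$ is fixed below. Consider all $(t,n^e)$-runs $\gamma$ of $P$, each with its output $y$ and its instance $J=(P,1^t,1^{n^e},y)$. Let $j$ be the least number such that one of the words $\mathrm{Enc}(J,\gamma)$ has a $j$-labeling for $D_{n'}$. If $j=1$, call the stage *compressible* and stop.

If $j>1$, let $P'$ be the following program.

1. Guess $\gamma$ and check that it is a $(t,n^e)$-run of $P$, repeating its assertions.
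2. Compute $\mathrm{Enc}(J,\gamma)$.
3. Guess a $j$-labeling of this word and check it.
4. Output $\lambda_{2j-2}\lambda_{2j-1}$, the labels of the children of node $j-1$.

By the choice of $j$, these checks can all succeed. When they do, the output is outside the range of $D_{n'}$. For if it were $D_{n'}(z)$, giving node $j-1$ the exact label that extends $z$ would produce a $(j-1)$-labeling.

The program $P'$ is a fixed machine with input $(P,t,n,n',j)$, so $|P'|=O(t+\log n')$. It takes $(2^tn')^{O(1)}$ steps, and its assertions have length at most $(n')^e$. Hence there is an integer $c$, independent of $C$ and $n_0$, such that
$$\bigl(P',\ c\,(t+\log n'),\ n'\bigr)$$
is again a stage.

Fix $C\ge\max\{2c,\,2(b+1)/\varepsilon\}$. Let $(P_i,t_i,n_i)$ be the successive stages, so that $n_i=n_0^{C^i}$. Induction gives $t_i\le c^it_0+2c\log n_i$. Since $(2c)^i\le C^i\le\log n_i$, it follows that
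$$t_i\le(2^{-i}t_0+2c)\log n_i.\tag{4}$$

For $i\ge1$ we have $t_0\le n_i^{\varepsilon/2}$. So, when $n_0$ is large, (4) shows that $t_i\le n_i^{b+1}$ and that $(P_i,t_i)$ can be written with at most $n_i^\varepsilon$ bits. Both statements also hold for $i=0$, with $t_0$ written in binary. In particular, the symbols of each encoding fit into the labels used for it.

Either some stage is compressible, or the construction reaches an index with $2^i\ge t_0$. In the latter case, (4) gives $2^{t_i}\le n_i^{2c+1}$; call such a stage *fast*. Since $n_0$ can be arbitrarily large, infinitely many $n$ have a stage $(P,t,n)$ of this construction that is compressible or fast. For each of them, let $\alpha=(P,t)$.

The verifier $\mathcal V(1^n,\alpha,y,\pi)$ rejects if $t>n^{b+1}$. Otherwise it reads $\pi$ in one of two ways, according to the first bit.

- It reads an $n^C$-label $\lambda$, and runs $\mathcal V_0\bigl((P,1^t,1^{n^e},y),1^{n^C},\lambda\bigr)$.
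- It reads the choices of a computation of $P$ with at most $n^{2c+1}$ steps, and checks with its oracle that this is a $(t,n^e)$-run with output $y$.

Both procedures take polynomial time. The first accepts some pair with probability $1$ when the stage is compressible, and the second does so when it is fast. If $y$ is in the range of $D_n$, then $P$ has no $(t,n^e)$-run with output $y$, so each procedure accepts with probability at most $1/2$. This proves Lemma 3. □
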